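# A short proof of the upper bound in nonparametric adaptive control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider adaptive stabilization of a nonlinear autoregression whose drift has unknown Hölder smoothness $0<s\le 2$. Juditsky and Nazin showed that a certainty equivalent controller has mean-square stabilization error of order $(\ln n/n)^{2s/(2s+1)}$. We give a short, self-contained proof of their theorem, for the same locally linear algorithm and with an explicit constant. The proof uses no ergodic theory. It rests on two elementary exponential inequalities and one Gaussian integral.

**Keywords:** adaptive control, locally linear estimation, bandwidth selection, martingales.

## 1 Introduction

The information approach to adaptive control, initiated by Nemirovskii and Tsypkin [11], compares a controller with a lower bound valid for all strategies. For a nonlinear autoregression with Hölder drift, such a bound was found in [8]. Juditsky and Nazin [9, Theorem 2] matched it up to a logarithmic factor with a controller that does not know the smoothness.

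Their proof treats the closed loop between two updates as a Markov chain. It uses Doeblin's theorem, regularity of the invariant density, a Bernstein inequality for mixing sequences, a martingale deviation bound of Liptser and Spokoiny, and a partition of the line fitted to the optimal bandwidth. Its central pointwise estimate is written out for locally constant fits, which cover $s\le1$. The closest later analysis known to us is that of Delattre and Gaïffas [4]. They obtain a random pointwise rate without ergodicity, but use mixing to make it deterministic, and they also treat only $s\le1$.

In this paper we prove the theorem of [9] for the locally linear algorithm and all $0<s\le2$, without the tools just listed. Three observations shorten the argument.

1. The average of the *conditional* densities of the outputs can replace the invariant density. It is an explicit Gaussian mixture, and it controls the number of observations in a window under any bounded feedback.
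2. By convexity, the integrated risk reduces to one Gaussian integral. The resulting inequality, applied twice, gives both the rate and the constant.
3. The variance factor of a locally linear fit is bounded by counting the observations on each side of the point. No concentration of the design matrix is needed.

The other ingredients are standard, and we reprove them in the form required. The bandwidth rule and the argument by intersecting intervals are due to Goldenshluger and Nemirovski [7], following Lepski [10]. For design-dependent bias–variance bounds, see [12] and [6]. The counting inequality goes back to Freedman [5], and the noise is handled by the method of mixtures [3], [1]. We remove the regularization from the latter by using bounded conditional densities; a more general result in this direction is given in [2].

## 2 The stabilization problem

The plant is

$$y_t=-g(y_{t-1})+u_{t-1}+e_t,\qquad t=1,2,\dots, \tag{1}$$

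where $y_0$ is fixed and the control $u_t$ is measurable with respect to $\mathcal G_t=\sigma(y_0,\dots,y_t)$.

For $0<s\le1$, let $\mathcal F(s,L)$ consist of the bounded functions with $|g(x)-g(y)|\le L|x-y|^s$. For $1<s\le2$, it consists of the bounded differentiable functions with $|g'(x)-g'(y)|\le L|x-y|^{s-1}$.

**Assumption 1.** $g\in\mathcal F(s,L)$ and $\|g\|_\infty\le R$. The controller knows $R$, but neither $s$ nor $L$.

**Assumption 2.** The $e_t$ are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known.

The stabilization error $\delta_t=y_t-e_t=u_{t-1}-g(y_{t-1})$ is $\mathcal G_{t-1}$-measurable, so

$$\rho_t:=E_g\delta_t^2=E_g(y_t^2-\sigma^2).$$

Throughout, $a=2s/(2s+1)$, so that $a\le4/5$. The benchmark is the lower bound of [8], restated in [9, Theorem 1]: every strategy satisfies

$$\liminf_{n\to\infty}\ n^{a}\sup_{g\in\mathcal F(s,L)}\frac1n\sum_{t=1}^n\rho_t\ \ge\ c(s)\,(L\sigma^{3s})^{\frac2{2s+1}},\qquad c(s)>0.$$

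We quote it only for comparison.

## 3 The algorithm and the upper bound

We recall the algorithm of [9]. Its parameters are $c_0,c_1,\kappa,\nu>0$ and an integer $T\ge1$.

### 3.1 Adaptive estimator

Fix an integer $m\ge1$ and a point $x$, and write $\ell=\ln m$. The bandwidth grid is

$$H_m=\{2^ic_0\ell/m:\ i=0,1,\dots\}\cap(0,c_1\ell].$$

It has $O(\ell)$ elements. Put $z_t=(1,\,y_t-x)^T$, $f=(1,0)^T$, and

$$I_h=\{t:\ m\le t<2m,\ |y_t-x|\le h\},\qquad N_h=\#I_h,\qquad V_h=\sum_{t\in I_h}z_tz_t^T.$$

By (1), $u_t-y_{t+1}=g(y_t)-e_{t+1}$ is a noisy observation of $g(y_t)$. The locally linear least-squares estimate of $g(x)$ and its variance factor are

$$\tilde g_h=f^TV_h^{-1}\sum_{t\in I_h}z_t(u_t-y_{t+1}),\qquad S_h=f^TV_h^{-1}f.$$

Let $B_h$ be the closed interval with center $\tilde g_h$ and radius $\nu\sigma\sqrt{\ell S_h}$.

Call $h\in H_m$ *admissible* if $N_h\ge\kappa\ell$. Let $\hat h$ be the largest admissible $h$ for which the intervals $B_{h'}$, over all admissible $h'\le h$, have a common point. The estimate $\hat g_{2m}(x)$ is the projection of $\tilde g_{\hat h}$ onto $[-R,R]$. If no bandwidth is admissible, or a required matrix is singular, we set $\hat g_{2m}(x)=0$. The function $\hat g_{2m}$ is $\mathcal G_{2m}$-measurable.

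### 3.2 Control algorithm

Take $u_k=0$ for $k<2T$, and

$$u_k=\hat g_{2m}(y_k)\quad\text{for }\ 2m\le k<4m,\qquad m=T,2T,4T,\dots \tag{2}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Choose any $c_0,c_1,\kappa>0$, $T\ge1$ and $\nu\ge8$. Then for all $0<s\le2$ and $0<L<\infty$, the control (2) satisfies*

$$\Big(\frac n{\ln n}\Big)^{\frac{2s}{2s+1}}\sup_{g}\ \frac1n\sum_{t=1}^nE_g(y_t^2-\sigma^2)\le C(s)\,(L\sigma^{3s})^{\frac2{2s+1}}(1+o(1)), \tag{3}$$

*where the supremum is over $g\in\mathcal F(s,L)$ with $\|g\|_\infty\le R$, and*

$$C(s)=36\,\nu^2\,(32\pi)^{\frac s{2s+1}}(2s+1)^{3/2}.$$

**Comment.** With $\nu=8$, this gives Theorem 2 of [9], with a constant depending only on $s$. The estimates below are uniform for $L$ in compact subsets of $(0,\infty)$. Since the classes grow with $L$, (3) also holds uniformly over $0<L\le L_{\max}$ if the $o(1)$ is written as an additive term.

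## 4 Proof of Theorem 1

We may assume $\sigma=1$. Indeed, dividing $y_t,u_t,e_t,R,c_0,c_1$ by $\sigma$ preserves the form of the plant and of the algorithm. It replaces $g(x)$ by $g(\sigma x)/\sigma$, $L$ by $L\sigma^{s-1}$, and $\rho_t$ by $\rho_t/\sigma^2$. Both sides of (3) are therefore divided by $\sigma^2$.

From now on, $O(\cdot)$, $o(\cdot)$ and "large $m$" are nonrandom and uniform in $g$, $x$ and $y_0$.

Let $\varphi$ be the standard normal density. All we need to know about the law of the outputs is that

$$\text{given }\mathcal G_{t-1},\ \ y_t\text{ has density }\varphi(\,\cdot-\delta_t),\qquad |\delta_t|\le2R. \tag{4}$$

Define

$$p_m(x)=\frac1m\sum_{t=m}^{2m-1}\varphi(x-\delta_t),\qquad X_m=\tfrac43\sqrt\ell,\qquad K=36\nu^2L^{\frac2{2s+1}}.$$

The random density $p_m$ governs the pointwise accuracy of the estimator.

**Proposition 1.** *Under any control with $|u_t|\le R$, uniformly in $|x|\le X_m$,*

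$$P\left\{(\hat g_{2m}(x)-g(x))^2>K\Big(\frac{\ell}{m\,p_m(x)}\Big)^{a}\right\}=O(\ell/m).$$

We first deduce the theorem. Put $r_m=(\ell/m)^a$, with $m$ as in (2), and let $2m<k<4m$. Then $\hat g_{2m}$ is $\mathcal G_{k-1}$-measurable, so (4) gives

$$\rho_{k+1}=E\int(\hat g_{2m}(x)-g(x))^2\,\varphi(x-\delta_k)\,dx.$$

The squared error never exceeds $4R^2$. Hence, for large $m$, the region $|x|>X_m$ contributes at most

$$8R^2e^{-(X_m-2R)^2/2}=m^{-8/9+o(1)}.$$

By Fubini's theorem and $\varphi\le1$, the exceptional events of Proposition 1 contribute $O(X_m\ell/m)$. Both terms are $o(r_m)$, because $a\le4/5<8/9$. Thus

$$\rho_{k+1}\le Kr_m\,E\int p_m(x)^{-a}\varphi(x-\delta_k)\,dx+o(r_m). \tag{5}$$

By convexity, $p_m(x)^{-a}\le\frac1m\sum_{t=m}^{2m-1}\varphi(x-\delta_t)^{-a}$. Completing the square, with $a/(1-a)=2s$, gives

$$\int\varphi(x-\delta_t)^{-a}\varphi(x-\delta_k)\,dx=\gamma\,e^{s(\delta_k-\delta_t)^2},\qquad\gamma=(2\pi)^{a/2}\sqrt{2s+1}.$$

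Since $|\delta_k|,|\delta_t|\le 2R$, the exponential is at most $1+D(\delta_k^2+\delta_t^2)$ for some $D=D(R)$. So (5) becomes

$$\rho_{k+1}\le K\gamma\,r_m\Big(1+D\rho_k+\frac Dm\sum_{t=m}^{2m-1}\rho_t+o(1)\Big),\qquad 2m<k<4m. \tag{6}$$

We use (6) twice. First, the bracket is bounded, because $\rho_t\le4R^2$. Hence $\rho_t\to0$, uniformly in $g$, as $t\to\infty$ outside the instants $2^jT+1$. For large $m$, the block $m\le t<2m$ contains just one such instant. It follows that the bracket is in fact $1+o(1)$ when $2m+2\le k<4m$. As $k/4<m<k$, we obtain

$$\rho_{k+1}\le(1+o(1))\,K\gamma\,(4\ln k/k)^a$$

for all $k$ other than $2^jT$ and $2^jT+1$.

There are $O(\ln n)$ excluded values below $n$, each contributing at most $4R^2$. Since $\sum_{k=1}^nk^{-a}\le(2s+1)n^{1-a}$, summation yields

$$\frac1n\sum_{t=1}^n\rho_t\le(1+o(1))\,4^a(2s+1)K\gamma\Big(\frac{\ln n}n\Big)^a+O\Big(\frac{\ln n}n\Big).$$

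This is (3). ∎

### 4.1 Proof of Proposition 1

Fix $x$. Let $N_h^-$ and $N_h^+$ count the points $y_m,\dots,y_{2m-1}$ in $[x-h,x]$ and $[x,x+h]$, respectively. Set

$$A_h^\pm=m\int_0^hp_m(x\pm v)\,dv,\qquad M_h=\sum_{t\in I_h}z_te_{t+1},\qquad Q_h=M_h^TV_h^{-1}M_h.$$

We need two lemmas. The first is deterministic.

**Lemma 1.** *On the set of $h$ for which $V_h$ is invertible, $S_h$ is nonincreasing in $h$, and*

$$1/S_h\ge\min(N_h^-,N_h^+),\qquad|\tilde g_h-g(x)|\le\sqrt{S_h}\,\big(Lh^s\sqrt{N_h}+\sqrt{Q_h}\big).$$

*Proof.* Inverting the $2\times2$ matrix $V=V_h$ gives

$$1/S_h=V_{11}-V_{12}^2/V_{22}=\min_{b\in\mathbf R}\sum_{t\in I_h}\big(1+b(y_t-x)\big)^2.$$

The right-hand side is nondecreasing in $h$. Whatever the sign of $b$, all terms on one side of $x$ are at least $1$. This proves the claims about $S_h$.

Next, write $g(y_t)=g(x)+\beta(y_t-x)+\eta_t$, where $\beta=0$ if $s\le1$ and $\beta=g'(x)$ otherwise. Then $|\eta_t|\le Lh^s$ for $t\in I_h$. Least squares reproduces affine functions, so

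$$\tilde g_h-g(x)=\sum_{t\in I_h}(f^TV_h^{-1}z_t)\,\eta_t-f^TV_h^{-1}M_h.$$

Now apply the Cauchy–Schwarz inequality to each of the two terms, using $\sum_{t\in I_h}(f^TV_h^{-1}z_t)^2=f^TV_h^{-1}f=S_h$. ∎

**Lemma 2.** *With probability $1-O(\ell/m)$, the following hold for all $h\in H_m$ with $h\le1$:*

1. $0.6A_h^\pm-\ell\le N_h^\pm\le1.8A_h^\pm+\ell$;
2. *if $N_h\ge2$, then $V_h$ is invertible and $Q_h\le36\ell$.*

*Proof.* The grid has $O(\ell)$ elements, so it suffices to bound the failure probability by $O(1/m)$ for one $h$. We drop the subscript $h$ and assume $m\ge4$.

1\. By (4), $N^\pm$ is a sum of indicators whose successive conditional probabilities add up to $A^\pm$. An indicator with conditional mean $q$ has conditional moment generating function $1+q(e^\theta-1)\le\exp(q(e^\theta-1))$. Successive conditioning gives

$$E\exp\big(\theta N^\pm-(e^\theta-1)A^\pm\big)\le1.$$

By Markov's inequality, the exponent exceeds $\ell$ with probability at most $1/m$. Take $\theta=1$ and $\theta=-1$, and note that $e-1<1.8$ and $1-e^{-1}>0.6$.

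2\. Put $\lambda=m^{-7}$. The densities in (4) are below $1/2$. Hence any given pair among $y_m,\dots,y_{2m-1}$ is closer than $m^{-3}$ with probability at most $m^{-3}$, and with probability at least $1-1/m$ no pair is that close. In that case, for distinct $t,t'\in I_h$, the matrix $z_tz_t^T+z_{t'}z_{t'}^T$ has determinant $(y_t-y_{t'})^2\ge m^{-6}$ and trace at most $4$. So $N\ge2$ implies $V\succeq\lambda I$, and therefore

$$Q\le2W,\qquad\text{where }\ W=M^T(V+\lambda I)^{-1}M.$$

It remains to bound $W$. The vector $z_t1\{t\in I_h\}$ is $\mathcal G_t$-measurable, so successive conditioning gives $E\exp(\theta^TM-\frac12\theta^TV\theta)=1$ for every $\theta\in\mathbf R^2$. Averaging over $\theta\sim N(0,\lambda^{-1}I)$, we get

$$E\big[\det(I+V/\lambda)^{-1/2}e^{W/2}\big]=1.$$

The diagonal entries of $V$ are at most $m$, so $\det(I+V/\lambda)^{1/2}\le1+m^8$. Hence

$$P(W>18\ell)\le(1+m^8)m^{-9}\le2/m.\qquad ∎$$

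We can now prove the proposition. Let $|x|\le X_m$ and $p=p_m(x)$, take $m$ large, and work on the event of Lemma 2.

*Choice of a bandwidth.* Define $h_*$ by

$$L^2h_*^{2s+1}\,mp=\ell.$$

We have $\varphi(X_m+2R)\le p\le1$, so $m^{1/10}\le mp\le m$ and

$$\Big(\frac{\ell}{L^2m}\Big)^{\frac1{2s+1}}\le h_*\le\Big(\frac\ell{L^2m^{1/10}}\Big)^{\frac1{2s+1}}. \tag{7}$$

In particular, $c_0\ell/m\le h_*\le1\le c_1\ell$. So there is $h\in H_m$ with $h_*/2<h\le h_*$. This $h$ is random, which is allowed because Lemma 2 holds for all bandwidths simultaneously. Put $A=mph$. By (7),

$$hX_m\to0,\qquad A/\ell\ge(2L^2h_*^{2s})^{-1}\to\infty.$$

*Counting.* Uniformly in $|v|\le h$ and $t$,

$$\frac{\varphi(x+v-\delta_t)}{\varphi(x-\delta_t)}=e^{-v(x-\delta_t)-v^2/2}=1+o(1).$$

Thus $A_h^\pm=(1+o(1))A$, and the first part of Lemma 2 gives $A/2\le N_h^\pm\le2A$. Consequently $h$ is admissible, $N_h\le4A$, and, by Lemma 1, $S_h\le2/A$.

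*Intersection of the intervals.* Let $h'\le h$ be admissible. Then $N_{h'}\ge\kappa\ell\ge2$, so $V_{h'}$ is invertible and $Q_{h'}\le36\ell$. The matrices of larger windows dominate $V_h$ and are invertible too. Moreover,

$$L^2(h')^{2s}N_{h'}\le4L^2h^{2s+1}mp\le4\ell.$$

Lemma 1 now gives $|\tilde g_{h'}-g(x)|\le(2+6)\sqrt{\ell S_{h'}}$. Since $\nu\ge8$, all these intervals $B_{h'}$ contain $g(x)$, and therefore $\hat h\ge h$.

By the definition of $\hat h$, the interval $B_{\hat h}$ meets $B_h$, and by Lemma 1 it is no longer than $B_h$. Its center is thus within $3\nu\sqrt{\ell S_h}$ of $g(x)$. Projection onto $[-R,R]$ cannot increase this distance, so

$$(\hat g_{2m}(x)-g(x))^2\le\frac{18\nu^2\ell}{A}\le\frac{36\nu^2\ell}{mp\,h_*}=K\Big(\frac\ell{mp}\Big)^a.\qquad ∎$$
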